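# The Price of Similar Information in Collective Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basak, Deb and Kuvalekar show that more similar information can impede collective action. We determine how much can be lost when information becomes fully common. We use their regime-change game with $G$ Poisson groups and a deterministic or log-concave participation threshold, allow mixed strategies, and compare best equilibria. Holding marginals fixed, no correlation of signals raises the probability of success above its common-information level by more than an explicit factor $R\le G$. A binary-signal example attains $R$ for all parameter values. With two large groups and a deterministic threshold, $R$ equals one once the chance that a single fully mobilized group wins falls below about one third. We also find the success-maximizing correlation against weak regimes when costs are not too small, and characterize when common information always maximizes turnout.

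## 1. Introduction

How much damage can similar information do to collective action?

Basak, Deb and Kuvalekar (2024), henceforth BDK, study groups that privately learn whether overthrowing a regime is worthwhile. They hold each group's own information fixed and make the groups' signals more likely to coincide. With two groups and pure strategies, this raises maximal participation in *encouragement environments*. Under a further assumption, Condition M, it lowers maximal participation in *discouragement environments*. If group sizes are Poisson with mean $N$ and the regime survives up to $n$ protesters, the dividing line is $n=N/\ln 2\approx1.44N$. They give the same line for the probability of success.

These results concern the direction of the effect, and leave its size open. BDK also leave mixed strategies for future work, and their characterization for more than two groups is partial. We compute the worst-case loss from common information, over all signal structures and all equilibria, for any number of Poisson groups. An example shows the forces involved.

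**Example:** There are two Poisson groups with mean size 100. With prior probability $1/20$, regime change is worth 1 to everyone. Otherwise it is worthless. Protesting costs $0.002$. When change is worthwhile, each group receives good news with probability $1/2$. Otherwise the news is always bad. Consider $n=80$ and $n=120$, both of which are discouragement environments. In either case, protesting after bad news is dominated.

If news is independent across groups, it is an equilibrium for everyone with good news to protest. If news is common, this fails, because a protester who expects 200 companions is almost never pivotal. In the best equilibrium, agents now randomize after good news. The table gives rounded outcomes, conditional on change being worthwhile.

| | Turnout, independent | Turnout, common | Success, independent | Success, common |
|---|---|---|---|---|
| $n=80$ | 100 | 52 | 0.74 | 0.50 |
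| $n=120$ | 100 | 74 | 0.26 | 0.50 |

Common news causes free-riding in both rows. Yet in both rows the regime falls with probability about 0.99 after common good news. The loss in the first row has another source: independent news gives the movement two chances. A second chance is useful only if one group can win alone. In the second row it rarely can, and common news almost doubles the probability of success.

Our results extend this logic to any log-concave distribution of the threshold, including a deterministic one. We compare best equilibria and allow mixed strategies throughout.

Theorem 1 gives the largest factor by which a signal structure can outperform common information with the same marginal. We call it the *price of similarity*. Theorem 2 evaluates it for deterministic thresholds. With $G$ large groups, the price tends to $G/\lceil n/N\rceil$ when $n/N\in(0,G)$ is not an integer. With two large groups, it falls from two to one as $n$ moves from $N$ to about $N+0.43\sqrt N$. Thus common information maximizes success on almost all of the range between $N$ and $N/\ln2$, although these are discouragement environments.

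We give two applications. The first is information design. If a regime is weak and costs are not too small, the success-maximizing correlation gives exactly one group a signal from the most optimistic $1/G$ of the distribution (Theorem 3). The second is turnout. Theorem 4 gives a necessary and sufficient condition for common information to maximize it for all signals and costs. With two large groups and a deterministic threshold, the condition is $n+\sqrt n\ge2N$.

### 1.1 Related Literature

The closest work is BDK, whose model we use. References to their results are to the July 2024 version. Their similarity order builds on Meyer (1990), and Basak, Deb and Kuvalekar (2026) develop it for coordination games. Our benchmark is the familiar mixed equilibrium of a threshold public good game (Palfrey and Rosenthal, 1984; Nöldeke and Peña, 2020), with population uncertainty as in Myerson (1998).

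Nachbar and Xu (2020) bound the advantage of private over public signals when the designer also chooses the marginals. Rudov, Sandomirskiy and Yariv (2026) study when correlation improves on Nash equilibrium. We fix the marginals and obtain an exact constant for each population and threshold distribution.

Three of our ingredients are known. A log-concave density is a concave function of its own distribution function (Bobkov, 1996). Spreading favorable signals over small winning coalitions is familiar from private persuasion (Arieli and Babichenko, 2019), where receivers' incentives do not depend on one another. The bound on the expected maximum of dependent variables is due to Lai and Robbins (1976). The new step is to turn pivotal incentive constraints into bounds on success (Propositions 1 and 2), to which these tools then apply.

## 2. A Regime-Change Game

There is a state $\theta\in\{0,1\}$, and there are $G\ge2$ groups whose sizes are independent Poisson variables with mean $N$. Participating costs $c>0$. If at least $\mathbf n+1$ agents participate, everyone receives $\theta$. The *resilience* $\mathbf n$ has probability mass function $\pi$. Group sizes and resilience are unobserved, and independent of each other and of the state and signals. We maintain the following assumption, which covers every deterministic resilience $n\ge1$.

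**Assumption 1.** The support of $\pi$ is an interval of positive integers, and $\pi_j^2\ge\pi_{j-1}\pi_{j+1}$ for all $j\ge1$.

### 2.1 Information Structure

The members of group $g$ see a signal $X_g$ from a finite set. Signals are exchangeable given the state. Let $Q$ be their joint distribution given $\theta=1$, and let $p$ be its marginal. We discard signals with $p(x)=0$, after which nobody participates. Let $\mu(x)$ be the posterior on $\theta=1$ after signal $x$, and put
$$t(x)=c/\mu(x).$$
This is the pivotal probability needed to justify participation. From now on, all probabilities and expectations are conditional on $\theta=1$.

Every exchangeable $Q$ and positive function $t$ arise from some primitives. Choose $c<\min t$, put $\mu=c/t$, and take the prior $1/\sum_x(p(x)/\mu(x))$. In state 0, draw signals independently with probabilities proportional to $p(x)(1-\mu(x))/\mu(x)$. We therefore describe examples by $(Q,t)$.

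### 2.2 Strategies and Outcomes

After signal $x$, each member of group $g$ participates independently with probability $\sigma_g(x)\in[0,1]$. The group is *active* at $x$ if $\sigma_g(x)>0$. Given the signals, turnout is Poisson with mean $NS$, where
$$S=\sum_g\sigma_g(X_g)\in[0,G].$$
From an agent's perspective, the turnout of the others has the same distribution (Myerson, 1998). When $S=s$, the probabilities of being pivotal and of success are
$$f(s)=\sum_j\pi_j\frac{e^{-Ns}(Ns)^j}{j!},\qquad F(s)=N\int_0^sf(u)\,du.$$
Let $U_g(x)=E[f(S)\mid X_g=x]$. A profile is an equilibrium if and only if, for all $g$ and $x$,
$$U_g(x)\ge t(x)\quad\text{when }\sigma_g(x)>0,\tag{IC:P}$$
$$U_g(x)\le t(x)\quad\text{when }\sigma_g(x)<1.\tag{IC:NP}$$
The probability of success is $\Pi(\sigma)=E[F(S)]$, and expected turnout is $V(\sigma)=NE[S]$. Let $\Pi^*(Q)$ and $V^*(Q)$ be their maxima over equilibria.

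### 2.3 The Price of Similarity

*Common information*, $Q^c$, draws one signal from $p$ and shows it to every group. It is the most similar structure with marginal $p$ in BDK's order.

**Definition 1.** Given $G$, $N$ and $\pi$, the *price of similarity* is the smallest $R$ such that $\Pi^*(Q)\le R\,\Pi^*(Q^c)$ for all $(Q,t)$.

## 3. Information Similarity and Success

### 3.1 Preliminaries

Let $\nu$ maximize $f$ on $[0,G]$, and put $f^*=f(\nu)$. For deterministic resilience, $\nu=\min\{n/N,G\}$. For $0\le t\le f^*$, define
$$s(t)=\max\{s\in[0,G]:f(s)\ge t\},\qquad\varphi(t)=F(s(t)).$$
For $t>f^*$, put $s(t)=\varphi(t)=0$.

**Lemma 1.**

1. *The function $f$ is log-concave, strictly increasing on $[0,\nu]$, and strictly decreasing on $[\nu,G]$. Also $\nu>0$.*
2. *On $[0,f^*]$, the function $\varphi$ is continuous, nonincreasing and concave.*
3. *$\Pi^*(Q^c)=\sum_xp(x)\varphi(t(x))$ and $V^*(Q^c)=N\sum_xp(x)s(t(x))$.*

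The concavity in part 2 drives our results. It says that, for a given average pivotal probability, uncertainty about the others' actions cannot raise the chance of success.

**Proposition 1.** *In every equilibrium under $Q$, if group $g$ is active at $x$, then*
$$E[F(S)\mid X_g=x]\le E[\varphi(f(S))\mid X_g=x]\le\varphi(t(x)).$$
*In particular, if some group is active at every signal, then $\Pi(\sigma)\le\Pi^*(Q^c)$.*

So dissimilar information can raise success only if every group sometimes abstains completely. This holds however weak the regime is.

### 3.2 The Exact Price

For $k=1,\dots,G$, define
$$a_k=\min\{k,\nu\},\qquad r_k=\frac{F(a_k)}{\varphi(f(a_k))}\in(0,1].$$
If $k\ge\nu$, then $r_k=1$. If $k<\nu$, then $r_k$ compares a protest by $k$ whole groups with the largest protest in which agents are at least as likely to be pivotal.

**Theorem 1.** *Under Assumption 1, the price of similarity is*
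$$R=\max_{1\le k\le G}\frac Gk\,r_k.$$
*It is attained by a binary signal structure and a symmetric equilibrium. For $G=2$, the supremum of the ratio over conditionally independent signals is also $R$.*

For the upper bound, we divide the credit for each success equally among the active groups. Proposition 1 limits how much credit any group can collect. For the lower bound, we always deliver good news to exactly $k$ groups at once. Each group hears it as often as under common information, but protests occur $G/k$ times as often.

The upper bound uses only (IC:P). It requires neither Condition M nor symmetric or monotone strategies.

### 3.3 Price and Resilience

Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Let resilience be a deterministic $n\ge1$, and fix $G$.*

1. *If $n\le N$, then $R=G$. If $n\le(G-1)N$, then $R\ge G/\lceil n/N\rceil>1$.*
2. *If $n\ge(G-1)N+\max\{1,\sqrt{N/2}\}$, then $R=1$.*
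3. *If $N\to\infty$ and $n/N$ tends to a noninteger $\nu_0\in(0,G)$, then $R\to G/\lceil\nu_0\rceil$.*
4. *If $N\to\infty$ and $(n-(G-1)N)/\sqrt{(G-1)N}\to z\in(0,\infty)$, then*
$$R\to\max\left\{1,\ \frac{G}{G-1}\cdot\frac{\Phi(-z)}{\Phi(z)}\right\}.$$
*If moreover $\Phi(-z)<(G-1)/(2G-1)$, then $R=1$ for all large $N$.*

In part 4, $\Phi(-z)$ is the limiting probability that $G-1$ fully mobilized groups win. For two groups the critical value is $1/3$, which corresponds to $z\approx0.43$.

To see why, let a lone group win with probability $q<1/2$. In the normal limit, the larger protest with the same pivotal probability wins with probability $1-q$. Dissimilar news offers two attempts of the first kind in place of one of the second. This is an improvement exactly when $2q>1-q$.

**Discussion of Theorems 1 and 2:** BDK interpret restrictions on the press as making information less similar, and observe that they can backfire on weak regimes. Our results bound this risk, starting from common information and comparing best equilibria. With two groups, fragmenting information can at most double the probability of overthrow. It cannot raise that probability at all if resilience is slightly above one group's expected size. For $N=100$, any $n\ge108$ suffices, whereas discouragement environments extend to $n=144$.

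## 4. Application 1: Optimal Information Similarity

Suppose that a designer takes the distribution of posteriors as given and chooses their correlation to maximize success. BDK study the corresponding problem for turnout, among structures at least as similar as independent signals. They suggest that negative dependence could be useful.

If $R=1$, common information is optimal. For weak regimes we need a second bound, which credits each success to the groups in proportion to their expected turnout.

**Proposition 2.** *In every equilibrium under any $Q$,*
$$\Pi(\sigma)\le E\left[\sum_g\frac{\sigma_g(X_g)}{S}\,\varphi(t(X_g))\right],$$
*where the sum is zero when $S=0$.*

In words, the movement does no better than the common-information benchmark evaluated at the signal of a randomly chosen protester.

Let $T$ be a set of signals with $p(T)=1/G$ and $t(x)\le t(y)$ whenever $x\in T$ and $y\notin T$. If there is no such set, split one signal into two labels with the same posterior. This leaves each group's information about the state unchanged. Define $Q^T$ as follows. One uniformly chosen group draws its signal from $p(\cdot\mid T)$, and the others draw independently from $p(\cdot\mid T^c)$.

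**Theorem 3.** *Under Assumption 1, every $Q$ with marginal $p$ satisfies*
$$\Pi^*(Q)\le G\sum_{x\in T}p(x)\varphi(t(x)).$$
*If $\nu\le1$ and $c\ge f(1)$, then $Q^T$ attains this bound.*

Common information yields the average of $\varphi(t(x))$ over all signals. The optimal structure yields its average over the most optimistic fraction $1/G$. For deterministic resilience with $n/N$ fixed below one, the cost condition is mild: $f(1)$ is exponentially small in $N$, while participation is possible at costs of order $N^{-1/2}$.

## 5. Application 2: Turnout

BDK's main theorems concern turnout. Here the function $s$ takes the place of $\varphi$, and it need not be concave.

**Theorem 4.** *Under Assumption 1:*

1. *For all $(Q,t)$,*
$$V^*(Q)\le\frac{G}{\max\{1,\nu\}}V^*(Q^c).$$
*The factor is attained if $\nu\le1$. For deterministic resilience, it is asymptotically sharp as $N\to\infty$ and $n/N\to\nu_0\in(1,G)$.*

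2. *$V^*(Q)\le V^*(Q^c)$ for all $(Q,t)$ if and only if $f(G-1)\le f(G)$ and $f$ is concave on $[\nu,G]$. For deterministic resilience, these conditions are*
$$n\ln\frac G{G-1}\ge N\qquad\text{and}\qquad n+\sqrt n\ge GN.$$
*If concavity fails, some conditionally independent binary signals give strictly higher maximal turnout than common information.*

For two groups, the first condition in part 2 is BDK's encouragement condition, with equality allowed. They show that full correlation then maximizes turnout in pure strategies. The second condition says exactly when this conclusion survives mixing. With $N=100$, it survives for $n\ge187$ and fails for $145\le n\le186$. In the latter range, dissimilar information can produce larger protests on average, but never a higher probability of success.

## 6. Discussion

**Nearly common information:** The guarantee does not require signals to coincide with certainty.

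**Proposition 3.** *Let $0<\varepsilon<1$. Suppose that under $Q$, given any signal of one group, all the other groups have that signal with probability at least $1-\varepsilon$. At cost $(1-\varepsilon)c$, some equilibrium under $Q$ succeeds with probability at least $(1-\varepsilon)\Pi^*(Q^c)$, where $\Pi^*(Q^c)$ is evaluated at cost $c$.*

**Log-concavity:** Assumption 1 cannot be dropped. If a regime is either fragile or strong, protesters with common information may mobilize only enough to topple the fragile type.

**Proposition 4.** *With two Poisson groups, the price of similarity is unbounded over $N$ and unrestricted $\pi$, even for conditionally independent binary signals.*

**Pure strategies:** Our upper bounds cover pure equilibria under $Q$, but the benchmark must allow mixing. In the introductory example, the only pure equilibrium under common information has no participation. The corresponding pure-strategy ratio is therefore infinite.

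**Remaining questions:** We compare arbitrary information with common or nearly common information, and do not claim monotonicity between intermediate structures. We have not solved the design problem when $R>1$ and the conditions of Theorem 3 fail. Nor have we found the exact turnout ratio at finite $N$ when $\nu>1$ and the conditions of Theorem 4(2) fail.

## A. Appendix: Proofs

### A.1 Proof of Lemma 1

*Part 1.* Write $f(s)=e^{-Ns}h(Ns)$, where $h(\lambda)=\sum_j\pi_j\lambda^j/j!$. Fix $m\ge0$ and put $b_j=\pi_j\pi_{m+2-j}$. The coefficient of $\lambda^m/m!$ in $(h')^2-hh''$ is
$$\sum_{j=0}^{m}\binom mj(b_{j+1}-b_j)=\frac12\sum_{j=0}^{m+1}\left[\binom mj-\binom m{j-1}\right](b_{j+1}-b_j).$$
The equality follows by substituting $m+1-j$ for $j$ and using $b_j=b_{m+2-j}$. By Assumption 1, the sequence $b_j$ weakly rises to its midpoint and then weakly falls. The two factors in each summand are thus both nonnegative for $2j\le m+1$, and both nonpositive otherwise. Hence $h$ and $f$ are log-concave.

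The function $f$ is analytic, positive on $(0,\infty)$, and zero at $0$. So it is constant on no interval, and the remaining claims follow.

*Part 2.* The function $s$ equals $G$ on $[0,f(G)]$. On $[f(G),f^*]$ it is the inverse of the restriction of $f$ to $[\nu,G]$. So $s$ and $\varphi$ are continuous and nonincreasing on $[0,f^*]$.

Let $J=f\circ F^{-1}$ on $[0,F(G)]$. Its derivative at $F(s)$ is $f'(s)/(Nf(s))$, which is nonincreasing in $s$. Thus $J$ is concave and the set $\{(t,u):J(u)\ge t\}$ is convex. Therefore $\varphi(t)=\max\{u:J(u)\ge t\}$ is concave.

*Part 3.* Under $Q^c$, the value of $S$ is known given the signal $x$. By (IC:P), either $S=0$ or $f(S)\ge t(x)$. So $S\le s(t(x))$.

The profile $\sigma_g(x)=s(t(x))/G$ attains this bound. It is an equilibrium because $f(s(t))=t$ when $0<s(t)<G$, $f(s(t))\ge t$ when $s(t)=G$, and $f(0)=0$. ∎

### A.2 Proof of Proposition 1

By definition, $S\le s(f(S))$, so $F(S)\le\varphi(f(S))$. Since $f(S)\in[0,f^*]$, Jensen's inequality and (IC:P) give
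$$E[\varphi(f(S))\mid X_g=x]\le\varphi(U_g(x))\le\varphi(t(x)).$$
If $g$ is always active, average over $x$ and apply Lemma 1(3). ∎

### A.3 Proof of Theorem 1

Write $\bar R=\max_k(G/k)r_k$.

**Step 1: Upper bound.** Fix an equilibrium and a signal profile with $K\ge1$ active groups, so that $S\le K$. We claim that
$$F(S)\le r_K\,\varphi(f(S)).$$
If $K\ge\nu$, this holds because $r_K=1$. If $K<\nu$, then $f(S)\le f(K)$, and hence
$$F(S)\le F(K)=r_K\varphi(f(K))\le r_K\varphi(f(S)).$$
Since $r_K\le\bar RK/G$, we obtain
$$F(S)\le\frac{\bar R}{G}\sum_g\mathbf 1\{\sigma_g(X_g)>0\}\,\varphi(f(S)).$$
This also holds when no group is active. By Proposition 1 and Lemma 1(3), each summand has expectation at most $\Pi^*(Q^c)$. Thus $\Pi(\sigma)\le\bar R\,\Pi^*(Q^c)$.

**Step 2: Lower bound.** Define $Q_k$ on signals $\{H,L\}$ as follows. With probability $1/2$, a uniformly chosen set of $k$ groups receives $H$ and the others receive $L$. Otherwise all groups receive $L$. Put $t(H)=f(a_k)$ and $t(L)=2f^*$.

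Let $\sigma(H)=a_k/k$ and $\sigma(L)=0$. An agent with signal $H$ knows that $S=a_k$ and is indifferent. An agent with signal $L$ strictly prefers to abstain. So this is an equilibrium, and it succeeds with probability $F(a_k)/2$. Since $p(H)=k/(2G)$,
$$\Pi^*(Q_k^c)=\frac{k}{2G}\varphi(f(a_k)).$$
The ratio is $(G/k)r_k$. Choosing the best $k$ gives $R=\bar R$.

**Step 3: Independent signals.** For $G=2$ we have $R=\max\{1,2r_1\}$. A single signal with $t\le f^*$ gives ratio 1.

To approach $2r_1$, take independent signals with $p(H)=\varepsilon$. Put
$$t(H)=(1-\varepsilon)f(a_1)+\varepsilon f(2a_1),\qquad t(L)=2f^*.$$
The profile $\sigma(H)=a_1$, $\sigma(L)=0$ is an equilibrium, and succeeds with probability at least $2\varepsilon(1-\varepsilon)F(a_1)$. Common information yields $\varepsilon\varphi(t(H))$. By continuity of $\varphi$ on $[0,f^*]$, the ratio of these two expressions tends to $2r_1$ as $\varepsilon\to0$. ∎

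### A.4 Proof of Theorem 2

*Part 1.* This follows from $r_k\le1$, with equality for $k\ge\nu$.

*Part 2.* Fix $k\le G-1$ and put $d=n-kN\ge1$. Then $k<\nu$. The concave function $\log f$ has slope $d/k$ at $k$. So $f(u)\le f(k)e^{-(k-u)d/k}$ for $u\le k$, and
$$F(k)\le Nf(k)\,k/d.$$
With $v=d/n\in(0,1)$,
$$\log\frac{f(k+2d/N)}{f(k)}=n\left(\log\frac{1+v}{1-v}-2v\right)\ge0.$$
Hence $f\ge f(k)$ on $[k,k+2d/N]$, which gives
$$\varphi(f(k))-F(k)\ge f(k)\min\{(G-k)N,\,2d\}.$$
Combining the two bounds,
$$\frac1{r_k}\ge1+\frac{d\min\{(G-k)N,\,2d\}}{kN}.$$
We have $2d^2\ge(G-k)N$. For $k=G-1$ this is assumed. For $k\le G-2$ it follows from $d\ge1$ and $d\ge(G-k-1)N\ge(G-k)N/2$. The last numerator is therefore at least $(G-k)N$, and $1/r_k\ge G/k$. As $r_G=1$, we conclude that $R=1$.

*Part 3.* If $k>\nu_0$, then $r_k=1$ eventually. If $k<\nu_0$, then $F(k)\to0$ by the law of large numbers, while $\varphi(f(k))\ge F(\nu)\to1/2$ by the central limit theorem. So $r_k\to0$.

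*Part 4.* As in part 3, $r_k\to0$ for $k<G-1$. Put $y_u=(n+u\sqrt n)/N$. Uniformly for bounded $u$, we have $y_u\in(0,G)$ eventually, and
$$\log\frac{f(y_u)}{f^*}=n\log\left(1+\frac u{\sqrt n}\right)-u\sqrt n\to-\frac{u^2}2,\qquad F(y_u)\to\Phi(u).$$
Now $G-1=y_{u_N}$ with $u_N\to-z$. The first limit and the monotonicity of $f$ beyond $\nu$ imply that $s(f(G-1))=y_{v_N}$ with $v_N\to z$. Hence $r_{G-1}\to\Phi(-z)/\Phi(z)$, which gives the limit of $R$.

If $\Phi(-z)<(G-1)/(2G-1)$, every term $(G/k)r_k$ with $k<G$ is eventually below one. ∎

### A.5 Proof of Proposition 2

**Step 1.** Fix $\tau\in(0,f^*)$. By Lemma 1(2), $\varphi$ has a supergradient $-\lambda(\tau)\le0$ at $\tau$. Since $F(y)\le\varphi(f(y))$, every $y\in[0,G]$ satisfies
$$F(y)+\lambda(\tau)(f(y)-\tau)\le\varphi(\tau).\tag{1}$$
We claim that also
$$F(y)+\lambda(\tau)\frac{y}{s(\tau)}(f(y)-\tau)\le\varphi(\tau).\tag{2}$$
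If $(y-s(\tau))(f(y)-\tau)\le0$, the left side of (2) is at most that of (1). Otherwise the two factors have the same strict sign. They cannot both be positive, by the definition of $s(\tau)$. If both are negative, then $F(y)\le\varphi(\tau)$ and the second term in (2) is nonpositive. This proves (2).

**Step 2.** Fix $\eta\in(0,1)$. For each active group, put $\tau_g=(1-\eta)t(X_g)$, which lies in $(0,f^*)$ by (IC:P). Apply (2) with $y=S$ and $\tau=\tau_g$, multiply by $\sigma_g(X_g)/S$, and sum over active groups:
$$F(S)+\sum_{g\text{ active}}\frac{\lambda(\tau_g)\sigma_g(X_g)}{s(\tau_g)}\,(f(S)-\tau_g)\le\sum_{g\text{ active}}\frac{\sigma_g(X_g)}S\varphi(\tau_g).$$
If no group is active, both sides are zero.

The coefficient of $f(S)-\tau_g$ is nonnegative and depends only on $X_g$. By (IC:P), each term of the sum on the left therefore has nonnegative expectation. Take expectations, drop these terms, and let $\eta\to0$. ∎

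### A.6 Proof of Theorem 3

Let $\beta=\min_{x\in T}\varphi(t(x))$. By Proposition 2,
$$\Pi(\sigma)\le E\max_g\varphi(t(X_g))\le\beta+\sum_gE\big(\varphi(t(X_g))-\beta\big)^+=G\sum_{x\in T}p(x)\varphi(t(x)).$$

Now suppose that $\nu\le1$ and $c\ge f(1)$. Then $t(x)\ge f(1)$, so $s(t(x))\le1$ for every $x$. Under $Q^T$, let $\sigma(x)=s(t(x))$ on $T$ and $\sigma(x)=0$ elsewhere.

An agent with signal $x\in T$ knows that $S=s(t(x))$. She is indifferent if $t(x)\le f^*$, and prefers to abstain otherwise. In both cases $f(S)\le t(x)$. An agent with signal $y\notin T$ is therefore pivotal with probability at most $\max_{x\in T}t(x)\le t(y)$. So $\sigma$ is an equilibrium, and it attains the bound. ∎

### A.7 Proof of Theorem 4

*Part 1.* Suppose that $g$ is active at $x$. Then $t(x)\le f^*$, so $s(t(x))\ge\nu\ge\nu\sigma_g(x)$. Also $s(t(x))\ge\sigma_g(x)$. Otherwise $f(S)<t(x)$ would hold with certainty given $x$, contradicting (IC:P). Hence $\sigma_g(x)\le s(t(x))/\max\{1,\nu\}$ for all $g$ and $x$, which gives the bound.

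If $\nu\le1$, the equilibrium under $Q_1$ in Section A.3 has expected turnout $N\nu/2$. Common information yields $N\nu/(2G)$, so the factor is attained.

For asymptotic sharpness, let $1<\nu<G$ and $j=\lceil\nu\rceil-1$, and fix $\delta\in(0,1)$. With probability $1-\delta$, all groups receive $H$. Otherwise, in uniformly random order, $j$ groups receive $H$, one receives $M$, and any others receive $L$. Put
$$t(H)=\delta f^*/G,\qquad t(M)=f^*,\qquad t(L)=2f^*.$$
Let $\sigma(H)=1$, $\sigma(M)=\nu-j$ and $\sigma(L)=0$. In the second event, $S=\nu$. That event has probability one given $M$, and probability at least $\delta/G$ given $H$. So $\sigma$ is an equilibrium, with turnout at least $(1-\delta)GN$.

Common information yields at most $Ns(\delta f^*/G)$. Since $f(y)/f^*\to0$ for each fixed $y>\nu_0$, we have $s(\delta f^*/G)\to\nu_0$. The limit inferior of the ratio is thus at least $(1-\delta)G/\nu_0$, and $\delta$ is arbitrary.

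*Part 2, sufficiency.* If $f$ is concave on $[\nu,G]$, its decreasing inverse is concave. So $s$ is concave on $[0,f^*]$.

With $K$ active groups, we claim that $S\le(K/G)\,s(f(S))$. For $K=G$ this follows from the definition of $s$. For $K\le G-1$, note that $f(G-1)\le f(G)$ implies $\nu>G-1$. Then $f(S)\le f(G-1)\le f(G)$, so $s(f(S))=G$ and the claim reduces to $S\le K$.

Thus
$$S\le\frac1G\sum_g\mathbf 1\{\sigma_g(X_g)>0\}\,s(f(S)).$$
By Jensen's inequality and (IC:P), each summand has expectation at most $\sum_xp(x)s(t(x))$.

*Part 2, necessity.* Suppose that $f(G-1)>f(G)$. Use the distribution $Q_{G-1}$ from Section A.3, with $t(H)=f(G-1)$ and $t(L)=2f^*$. Participating exactly after $H$ is an equilibrium, with turnout $N(G-1)/2$. Common information yields this amount multiplied by $s(f(G-1))/G<1$.

Suppose instead that $f$ is not concave on $[\nu,G]$. Then it is strictly convex on some interval $[y_L,y_H]\subset(\nu,G)$. Take independent, equally likely signals $L$ and $H$. Let $\sigma(x)=y_x/G$, and define $t(x)=E[f(S)\mid X_g=x]$, so that $\sigma$ is an equilibrium.

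Given $X_g=x$, the variable $S$ is nonconstant and lies in $[y_L,y_H]$. Strict convexity gives $t(x)>f(E[S\mid X_g=x])$, and so $s(t(x))<E[S\mid X_g=x]$. Averaging yields $V^*(Q^c)<V(\sigma)$.

Finally, for deterministic resilience, $f(G)/f(G-1)=e^{-N}(G/(G-1))^n$, and $f''(y)$ has the sign of $(Ny-n)^2-n$. These give the stated conditions. ∎

### A.8 Proof of Proposition 3

Put $t'=(1-\varepsilon)t$. Consider symmetric profiles with $\sigma(x)\in I_x=[s(t(x))/G,\,1]$. Map each $\sigma(x)$ to the projection of $\sigma(x)+U(x)-t'(x)$ onto $I_x$. By Brouwer's theorem, this map has a fixed point.

At a fixed point, $U(x)\le t'(x)$ unless $\sigma(x)=1$. Also $U(x)\ge t'(x)$ unless $\sigma(x)$ is the lower endpoint of $I_x$. At a positive lower endpoint,
$$U(x)\ge(1-\varepsilon)f(s(t(x)))\ge t'(x)$$
as well. So the fixed point is an equilibrium at cost $(1-\varepsilon)c$.

Counting only the events in which all signals coincide, it succeeds with probability at least $(1-\varepsilon)\sum_xp(x)\varphi(t(x))$. ∎

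### A.9 Proof of Proposition 4

Fix $\delta\in(0,1)$ and let $N\to\infty$ through multiples of 5. Let resilience equal $N$ with probability $\delta$, and otherwise be uniform on the integers in $[1.4N,1.6N]$. Take independent, equally likely signals with $t(H)=f(1)/2$ and $t(L)=2$.

Participating exactly after $H$ is an equilibrium. It succeeds with probability at least $F(2)/4$, which tends to $1/4$.

By Stirling's formula, $t(H)$ is at least of order $\delta/\sqrt N$. For $y\ge1.2$, on the other hand, $f(y)$ is at most $5/N$ plus a term that is exponentially small in $N$. So for large $N$, every equilibrium under common information has $S<1.2$ after $H$ and $S=0$ after $L$. It succeeds with probability at most $F(1.2)/2$, which tends to $\delta/2$.

The limit inferior of the ratio is at least $1/(2\delta)$, and $\delta$ is arbitrary. ∎
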